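# Next-best explanations and dynamic abduction in smoothed belief networks of bounded degree: conditionally tight bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdelbar and Hedetniemi showed that two problems remain NP-hard when the MAP explanation of a belief network is supplied for free: finding the next-best explanations, and finding the MAP after one change of evidence. We determine how far this hardness extends to the average case, for binary networks of bounded degree whose log-odds are bounded and then perturbed by Gaussian noise of fixed variance.

Given the MAP of such a network with $n$ nodes, the $K$ best explanations can be listed in time $K^{O(\log K)}n^{O(1)}$ with any fixed positive failure probability. For a small enough failure probability and large enough constant bounds on degree and log-odds, time $K^{o(\log K)}n^{O(1)}$ is impossible if exponentially hard, regular, local one-way functions exist. Time $2^{o(\log^{4/3}K)}n^{O(1)}$ is impossible under non-uniform Gap-ETH. Under the one-way function hypothesis, updating the MAP after one observation is added or removed takes time $2^{\Omega(n)}$, even if a small constant failure probability and some ratio bound $\rho>1$ are allowed.

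*Keywords:* Bayesian belief networks; Next-best explanation; Dynamic abduction; Smoothed analysis; Complexity

## 1. Introduction

A MAP explanation is a most probable instantiation of a belief network that agrees with the evidence. Shimony [22] proved in 1994 that finding one is NP-hard. One might still hope that the first explanation makes later ones cheap, whether they are alternatives for the same evidence [21] or explanations of slightly different evidence, a task called dynamic abduction [7]. In 1998, Abdelbar and Hedetniemi [1] proved both tasks NP-hard even when the MAP is given. They noted that alternatives might nevertheless be easier on average.

To our knowledge, that question has remained open. Lawler's method [14] lists alternatives by solving further MAP problems. The hardness result of Kwisthout, Bodlaender and van der Gaag [13] for the $K$th explanation concerns the worst case. Work on near-optimal solutions of random problems [2,8,9] describes their geometry, rather than the cost of finding them from the optimum.

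We answer the question in the smoothed setting of Spielman and Teng [23], using the log-odds noise of Pradhan et al. [19], for networks with bounded degree and bounded log-odds. Given the MAP, time $2^{O(d)}n^{O(1)}$ suffices to list the $K$ best explanations with failure probability $O(\log^2K/d)$. Our main result is a matching lower bound. It assumes exponentially hard, regular, local one-way functions, and it holds when the bounds on degree and log-odds are sufficiently large constants. Under these conditions:

- Listing the $K$ best with a small constant failure probability takes time $K^{\Theta(\log K)}$, up to polynomial factors in $n$.
- Finding the second best with failure probability $\alpha$ takes time $2^{\Theta(1/\alpha)}$, up to such factors.
- Polynomial time achieves a vanishing failure probability exactly when $\log K=o(\sqrt{\log n})$.

A weaker bound, still superpolynomial in $K$, follows from the worst-case hypothesis non-uniform Gap-ETH.

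We then turn to dynamic abduction. Under the one-way function hypothesis it requires exponential time, even to approximate within some constant ratio. Thus the two problems of [1], whose worst-case proofs are almost the same, separate on average.

## 2. Smoothed belief networks

All nodes are binary, and we identify $\mathbf T$ with 1 and $\mathbf F$ with 0. The table of a node $v$ has an *entry* $p=P(v=\mathbf T\mid r)$ for each instantiation, or *row*, $r$ of its parents. The *log-odds* of the entry is $\ln(p/(1-p))$. Both $\ln p$ and $\ln(1-p)$ are 1-Lipschitz functions of the log-odds. We write $\log$ for $\log_2$, $H_2$ for binary entropy, and $|u|$ for Hamming weight.

Nodes outside the evidence $\mathcal E$ are *hidden*. An *explanation* $x$ is a full instantiation that agrees with $\mathcal E$. Its *score* is $\ln P(x)$, and its *gap* is the score of the MAP minus its own score. In the problem NEXT-BEST$(K)$, for $K\ge2$, we are given the network, the evidence and the MAP. We must list the $K$ best explanations in order (all of them, if there are fewer). The case $K=2$ is the SECOND-BEST-MAP problem of [1].

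A *$(\Delta,\Lambda)$-base* is a network together with evidence, in which in-degrees and out-degrees are at most $\Delta$ and all log-odds lie in $[-\Lambda,\Lambda]$. Its *$\sigma$-smoothing* adds an independent $N(0,\sigma^2)$ variable to every log-odds. The algorithm receives the smoothed network and the MAP of that network.

The upper bound needs less. Call random tables *diffuse* if their entries are independent, with densities bounded above by a constant $\Psi$ and below by a fixed positive continuous function on $(0,1)$. Smoothed tables are diffuse, and so are uniformly random tables. The graph and the evidence are always fixed before the tables are drawn.

Algorithms may be randomized, and they read each entry one digit per step. Once its coins are fixed, an algorithm taking $T$ steps on $n$ nodes can be simulated by a circuit of size $(nT)^{O(1)}$. Constants may depend on the parameters of the model and of the hypotheses.

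For a hidden node $v$, let $g_v$ be the least gap of an explanation that disagrees with the MAP at $v$. The following lemma adapts the isolation and winner-gap arguments of [5,16,20].

**Lemma 1.** *For diffuse tables and bounded degree, there is $C_0\ge1$ such that the following hold for all $\tau>0$.*

*(a) Conditionally on all tables except that of $v$, we have $\Pr[g_v\le\tau]\le C_0\tau$.*

*(b) For two hidden roots $v,v'$, the probability that the explanations of gap at most $\tau$ give $(v,v')$ at least three different values is at most $C_0\tau^2$.*

**Proof.** Both $\ln p$ and $\ln(p/(1-p))$ have density at most $\Psi$. Hence so does $\ln p_r-\ln(1-p_{r'})$, for any two rows $r,r'$ of $v$, equal or not.

For (a), let $a_r$ be the best score, omitting the factor of $v$, among explanations with $v=\mathbf T$ and row $r$. Define $b_r$ likewise for $v=\mathbf F$. These numbers do not depend on the table of $v$. For some $r,r'$,
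$$g_v=|a_r-b_{r'}+\ln p_r-\ln(1-p_{r'})|.$$
A union bound over the pairs of rows proves (a).

For (b), let $\ell,\ell'$ be the log-odds of the two roots. Up to a common term, the best score with $(v,v')=(a,b)$ is $c_{ab}+a\ell+b\ell'$, where $c_{ab}$ depends only on the other tables. Among three corners of a square, one is adjacent to both others. Given that corner, each of $\ell,\ell'$ is confined to an interval of length $2\tau$. The probability is therefore at most $4(2\Psi\tau)^2$. □

The same observation shows that the difference between the scores of two fixed explanations has density at most $\Psi$. In particular, ties have probability zero.

## 3. Complexity of next-best explanations: the upper bound

Let $U_K$ be the set of nodes on which the $K$ best explanations do not all agree.

**Theorem 2.** *For networks of bounded degree with diffuse tables, $\mathbb E|U_K|=O(\log^2K)$, independently of the number $n$ of nodes. For every integer $d\ge1$, NEXT-BEST$(K)$ can be solved in time $2^{O(d)}n^{O(1)}$ with failure probability $O(\log^2K/d)$.*

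**Proof.** We first produce many explanations of very small gap. Lemma 1 then shows that few nodes can change at so small a cost.

Distances refer to the moral graph, in which two nodes are adjacent if they occur in a common table. This graph has bounded degree. For a hidden node $v$, consider the following event on the tables within distance two of $v$:

- all log-odds of $v$ lie in $[-\Delta-1,\Delta+1]$;
- all log-odds of its hidden neighbors lie in $[3\Delta+3,3\Delta+4]$;
- all remaining log-odds in this ball lie in $[0,1]$.

On this event, changing a hidden neighbor from $\mathbf F$ to $\mathbf T$ gains at least $3\Delta+3$ in its own table and loses at most $\Delta+(2\Delta+2)$ in the tables of its children. So the MAP makes all hidden neighbors of $v$ true. Flipping $v$ alone then costs $X_v=|\ell+s|$. Here $\ell$ is one specified log-odds of $v$, and $s\in[-\Delta,\Delta]$ is determined by the tables of its children.

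Put $X_v=\infty$ outside the event. The lower bound on the densities gives a constant $c\in(0,1]$ with
$$\Pr[X_v\le x]\ge cx\qquad(0\le x\le1).\tag{1}$$

Let $n_0$ be the number of hidden nodes. Greedily choose a set $S$ of $\Omega(n_0)$ hidden nodes at pairwise distance at least five. Their balls are disjoint, so the $X_v$ for $v\in S$ are independent, and the costs of their flips add. Put $k=\lceil\log K\rceil$. If $|S|\le k$, then $|U_K|\le n_0=O(k)$. Assume therefore that $|S|>k$.

Fix a hidden node $u$. Discard the member of $S$, if any, whose ball contains $u$. Let $Y$ be the $k$th smallest remaining $X_v$. It does not depend on the table of $u$. Comparing (1) with uniform order statistics gives $\mathbb E\min(1,Y)\le k/(c|S|)$.

Flipping subsets of the $k$ cheapest nodes gives $2^k\ge K$ explanations of gap at most $kY$. Hence $u\in U_K$ implies $g_u\le kY$. By Lemma 1(a),
$$\Pr[u\in U_K]\le\mathbb E\min(1,C_0kY)\le\frac{C_0k^2}{c|S|}.$$
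Summing over $u$ proves the first assertion.

The algorithm uses connected flips, as in parameterized local search [24]. It first outputs the MAP. After each output, it adds to a pool every explanation obtained from that output by flipping a connected set of at most $d$ hidden nodes. There are $n2^{O(d)}$ such sets. It then outputs the best member of the pool that has not yet been output.

Suppose $|U_K|\le d$, and let $x$ be one of the $K$ best other than the MAP. Split the set on which $x$ differs from the MAP into connected components. No table meets two components, so the gap of $x$ is the sum of their separate gaps, each of which is positive. Undoing one component therefore gives a better explanation, from which $x$ is reached by one permitted flip. By induction, the output is correct. Markov's inequality bounds the probability that $|U_K|>d$.

We may assume $K\le2^d$, since the failure bound is otherwise vacuous. Except with probability $O(2^{-d})$, all scores differ by at least $4^{-n}2^{-d}$, and all entries are at least that far from 0 and 1. Thus $O(n+d)$ digits of precision suffice, and the time bound follows. □

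## 4. Complexity of next-best explanations: the lower bound

**Theorem 3.** *Assume one of the two hypotheses of Section 4.1, and fix $\sigma>0$. There are constants $\Delta,\Lambda,c>0$ with the following property. Let $d$ be a sufficiently large integer, let $d^6\le n\le2^{cd}$, and let $K\ge2$. Every algorithm for NEXT-BEST$(K)$ that takes at most $2^{cd}$ steps fails, on the $\sigma$-smoothing of some $n$-node $(\Delta,\Lambda)$-base, with probability at least*

*(a) $c\min\{1,\log^2K/d\}$, under the one-way function hypothesis;*

*(b) $c\min\{1,\log^2K/d^{3/2}\}$, under non-uniform Gap-ETH.*

The three consequences listed in the introduction follow from Theorem 2 and part (a), with $d$ of order $\log^2K$, $1/\alpha$ and $\log n$, respectively. Part (b), with $d=\lfloor\log^{4/3}K\rfloor$ and $n=d^6$, gives the Gap-ETH bound in the abstract.

### 4.1. Definition of the hypotheses

*One-way function hypothesis.* There are constants $D,\beta>0$ and, for all large $m$, a function $f:\{0,1\}^m\to\{0,1\}^{m'}$ with $m'\le Dm$, such that:

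- each output depends on at most $D$ inputs, and each input affects at most $D$ outputs;
- every circuit of size $2^{\beta m}$ finds preimages for at most a $2^{-\beta m}$ fraction of the image of $f$.

If $f$ is regular, meaning that all its images have equally many preimages, the second condition is ordinary exponential one-wayness. We use regularity in no other way. Applebaum [3] uses an assumption of this kind to construct local pseudorandom generators.

*Non-uniform Gap-ETH* [11,15]. There are constants $D,\beta>0$ such that the following holds for all large $m$. Consider the satisfiable 3-CNF formulas on $m$ variables in which each variable occurs in between 1 and $D$ clauses. No circuit of size $2^{\beta m}$ finds, for every such formula, an assignment violating at most $\beta m$ clauses.

If a hypothesis is assumed only for infinitely many $m$, our bounds hold for infinitely many sizes.

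### 4.2. Tests and blocks

A *test of weight $J$* is a leaf that is observed to be true. Its base log-odds is $J$ when its parents satisfy a specified condition, and $-J$ otherwise. Before smoothing, failing the test lowers the score by exactly $J$. Tests play the part of the penalty nodes of [1].

For a set of tables, let $W$ be the sum, over those tables, of the largest absolute noise in the table. Smoothing changes their contribution to any score by at most $W$. For $O(m)$ tables of bounded in-degree, the Chernoff bound gives
$$\mathbb EW=O(m),\qquad W=O(m)\ \text{ except with probability }e^{-m}.\tag{2}$$
The constants in (2) do not depend on the weights of the tests.

A *block* is the smoothing of a possibly random $(\Delta,\Lambda)$-base with $O(m)$ nodes, all of whose hidden nodes are roots. Each transformation designates certain explanations of a block as *rivals*. These will be hard to find from the MAP. The next lemma puts a rival among the $K$ best explanations of a union of blocks.

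**Lemma 4.** *Let $N=m^4$ and $\nu\in\{1,m^{-1/2}\}$. For a sufficiently small constant $a>0$, put*
$$q=\min\{1,\nu\log^2K/m\},\qquad \tau=\frac{aq}{\nu N}.$$
*Suppose that each of $N$ independent blocks has a rival of gap at most $\tau$ with probability at least $c_1\nu\tau$, where $c_1\in(0,1]$ is constant. Then, for large $m$, with probability at least $c_1aq/4$ one of the $K$ best explanations of their disjoint union restricts to a rival on some block.*

Note that $a/m^5\le\tau\le1$.

**Proof.** Put $p=c_1\nu\tau$ and take $a\le1/4$, so that $Np\le1/4$. Using independent extra coins, *mark* each block with probability exactly $p$, and only when it has a rival of gap at most $\tau$.

Call a block *crowded* if it has three explanations of gap at most $\tau$. Three distinct binary vectors take three different values on some pair of coordinates. By Lemma 1(b), a block is therefore crowded with probability $O(m^2\tau^2)=O(p/m)$.

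Let $\gamma_j$ be the gap of the second-best explanation of block $j$. Lemma 1(a) gives a constant $C$ with $\Pr[\gamma_j\le x]\le Cmx$. Hence $\mathbb Ee^{-s\gamma_j}\le Cm/s$ for every $s>0$. Let $Y_j$ count the nonempty sets of blocks, excluding $j$, whose values $\gamma_i$ sum to at most $\tau$. Then
$$\mathbb EY_j\le e^{s\tau}\big((1+Cm/s)^N-1\big)\le e^{s\tau+CmN/s}-1.$$
Take $s=\sqrt{CmN/\tau}$, and note that $mN\tau\le a\log^2K$. For small $a$,
$$\mathbb EY_j\le K^{1/8}-1\le\frac{K-1}{8}\le\frac{\lfloor K/2\rfloor}{4}.$$

Consider the event that block $j$ is marked, no other block is marked, no block is crowded, and $Y_j<\lfloor K/2\rfloor$. Since block $j$ is independent of the others, its probability is at least
$$(1-o(1))\,p\,\big(1-\tfrac14-\tfrac14-o(1)\big)\ge p/4.$$
On this event the union has at most $2(Y_j+1)\le K$ explanations of gap at most $\tau$. All of them are among the $K$ best, and one consists of the rival in block $j$ and the MAPs of the other blocks. These events are disjoint for different $j$, so their total probability is at least $Np/4$. □

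### 4.3. Transformation from a one-way function

Noise moves the scores of two distant explanations apart by about $\sqrt m$. A block with only two competing explanations thus yields $\nu=m^{-1/2}$. To reach $\nu=1$, we let exponentially many distant explanations compete, as in Derrida's random energy model [10]. Each will solve a different inversion problem.

We need sparse matrices that hash almost as well as dense ones. This idea goes back to Gallager [12]; see also [3]. All matrices are over $\mathrm{GF}(2)$.

**Lemma 5.** *For each $\eta\in(0,1/2)$ there is $t$ such that, for all $r\le s$, some distribution on $r\times s$ matrices $A$ with at most $t$ ones in each row and column satisfies*
$$\Pr[Av=y]\le2^{1-(1-\eta)r}\quad\text{for all }y\text{ and all }v\text{ with }|v|\ge\eta s.$$

**Proof.** Let each row of $A_0$ be the sum of $t_0$ independent draws. A draw is zero with probability $1/2$ and is otherwise a uniform unit vector. Each coordinate of $A_0v$ takes a given value with probability at most $(1+(1-\eta)^{t_0})/2$. For a large constant $t_0$, this gives $\Pr[A_0v=y]\le2^{-(1-\eta/2)r}$.

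Choose $\zeta\in(0,1/2)$ with $H_2(\zeta)\le\eta/2$, and an integer $t\ge2t_0^2/\zeta$. Obtain $A$ by zeroing every row that has a draw in a column receiving more than $t$ draws. By Markov's inequality, a given draw causes this with probability at most $t_0/t$. So with probability at least $1/2$, at most $\zeta r$ rows are zeroed. Condition on that event. Then $Av=y$ confines $A_0v$ to at most $2^{\eta r/2}$ values. □

Let $M=\lfloor\log|\mathrm{Im}\,f|\rfloor$. A circuit can store one preimage, so $\beta m-1\le M\le\min(m,m')$. Choose $\delta\in(0,1/4)$ with $H_2(2\delta)\le\beta/4$, and put $\varepsilon=\min\{\beta/32,\delta^2/3\}$. Choose $\eta\le1/10$ sufficiently small in terms of $\varepsilon,\beta,D$, with in particular $H_2(\eta)\le\varepsilon/4$. We fix two matrices using Lemma 5.

The first is an $M\times m'$ matrix $L$. Under a random $L$, two independent uniform elements of $\mathrm{Im}\,f$ collide with probability at most
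$$2^{H_2(\eta)m'-M}+2^{1-(1-\eta)M}\le2^{-(1-\varepsilon)M}.$$
We can therefore fix $L$ so that the set $V=\{Lf(w):w\in\{0,1\}^m\}$ satisfies
$$|V|\ge2^{(1-\varepsilon)M}.\tag{3}$$

The second is an $(M-\lceil\varepsilon M\rceil)\times M$ matrix $Q$. Under a random $Q$, a vector $v$ of weight at least $\eta M$ satisfies $|Qv|\le2\eta M$ with probability at most $2^{-(1-3\varepsilon/2)M}$. By Hoeffding's inequality, at most a $2e^{-2\varepsilon M}$ fraction of all vectors have weight outside $(1/2\pm\sqrt\varepsilon)M$. There are at most $2^{\varepsilon M/4}$ vectors of weight below $\eta M$. By Markov's inequality, we can fix $Q$ so that the set $\mathcal N=\{u:|Qu|\le\eta M\}$ has two properties:

- $|\mathcal N|\le2^{2\varepsilon M}$;
- any two members are either *close*, at distance less than $\eta M$, or *far*, at a distance in $(1/2\pm\sqrt\varepsilon)M$.

Far members are at distance at least $M/3$, so closeness is an equivalence relation on $\mathcal N$. Make every vector outside $\mathcal N$ a class by itself. Each class then has at most $2^{\varepsilon M/4}$ members.

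Finally, fix a set $I$ of $\lceil\varepsilon M\rceil$ coordinates on which every pattern extends to a vector of $\ker Q$.

**Construction 6.**
*Input:* $f$, $L$, $Q$, $I$ and constants $J$, $R$, $J'$.
*Output:* A random base with $O(m)$ nodes and bounded degree.

(i) Create roots $u_1,\dots,u_M$ and $w_1,\dots,w_m$ with log-odds 0.

(ii) Draw a *key* $\kappa$, a uniform isometry of $\{0,1\}^M$. (An isometry permutes the coordinates and complements some of them.)

(iii) For each $j\le M$, create a *link test* of weight $J$ for the condition $\kappa(u)_j=(Lf(w))_j$.

(iv) For each $i\in I$, create $R$ *sensors*, which are tests of weight 0 with sole parent $u_i$. (They amplify the noise acting on $u_i$.)

(v) For each row $j$ of $Q$, create a *parity test* of weight $J'$ for the condition $(Qu)_j=0$.

We index the noise in link test $j$ by the value of $\kappa(u)_j$ and the values of its $w$-parents. The noise is independent of the key, and the terms of the score that involve $w$ depend on $u$ and $\kappa$ only through $\kappa(u)$. The best $w$ for a given $u$ is thus $w^*(\kappa(u))$, where the function $w^*$ is determined by the noise alone.

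Call an explanation $(u,w)$ *settled* if $w=w^*(\kappa(u))$. Call it *sound* if $u\in\mathcal N$ and it fails at most $2\delta M$ link tests. Two sound explanations are close or far according to their $u$-parts. Let $x^{i,0}$ and $x^{i,1}$ be the best explanations with $u_i=0$ and $u_i=1$. Both are settled, and one is the MAP. Their difference is analogous to the critical droplet studied in [8].

**Lemma 7.** *The constants $J,R,J'$ and $c_2>0$ can be chosen so that the following hold.*

*(a) Except with probability $e^{-\Omega(m)}$, every explanation of gap at most 2 is sound.*

*(b) Let $i$ be uniform in $I$, and let $0<\tau\le1$. With probability at least $c_2\tau-e^{-\Omega(m)}$, the explanations $x^{i,0}$ and $x^{i,1}$ are sound, far from each other, and both of gap at most $\tau$.*

**Proof.** We choose $J$ first, then $R$, and then $J'$.

(a) By the bounded-differences inequality [6], two subsets of $\{0,1\}^M$ at distance at least $\delta M$ have densities whose product is at most $e^{-\delta^2M}$. Each $\kappa(u)$ is uniform. By (3), all $\kappa(u)$ with $u\in\mathcal N$ are within $\delta M$ of $V$, except with probability at most $2^{3\varepsilon M}e^{-\delta^2M}=e^{-\Omega(m)}$.

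On that event, let $(u,w)$ have gap at most 2, with $u\in\mathcal N$. Some $(u,w')$ fails at most $\delta M$ link tests. Comparing scores, $(u,w)$ fails at most $\delta M+(2+2W)/J$ of them, where $W$ refers to the link tests and the $w$-roots. By (2), this is at most $2\delta M$ for a constant $J$ independent of $R$ and $J'$.

For any $(u,w)$ of gap at most 2, comparison with $(0,w)$ gives $J'|Qu|\le2+JM+2W$, where $W$ now refers to all tables. Once $R$ is fixed, a large constant $J'$ forces $u\in\mathcal N$.

(b) For $i\in I$, let $h_i$ be the contribution of the prior and sensors of $u_i$ to the score when $u_i=1$, minus their contribution when $u_i=0$. It is a centered Gaussian plus $R$ independent, identically distributed, symmetric, nondegenerate terms of finite variance. The $h_i$ are independent and share a symmetric, positive, continuous density. Let $\Omega$ consist of the key and the noise in all other tables. All gaps are determined by $\Omega$ and the $h_i$.

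Let $s_i$ be 1 if $h_i>0$ and 0 otherwise. Choose $u^\circ\in\ker Q$ agreeing with $s$ on $I$, and compare the MAP $(\hat u,\hat w)$ with $(u^\circ,\hat w)$. Since $u^\circ$ passes every parity test,
$$\sum_{i\in I:\ \hat u_i\ne s_i}|h_i|\le JM+2W,$$
where $W$ refers to the tables in $\Omega$. The right side has mean at most $Cm$, with $C$ independent of $R$ and $J'$.

Choose a constant $b$ with $Cm/b\le|I|/20$. By the central limit theorem, choose $R$ so that $\Pr[|h_i|\le b]\le1/20$. The expected number of $i\in I$ with $\hat u_i\ne s_i$ is then at most $|I|/10$.

Let $Z$ be the class of $\hat u$, and write $\mathrm{Ent}$ for Shannon entropy in bits. The vector $s$ is uniform and independent of $\Omega$. It is determined by $Z$, the position of $\hat u$ within $Z$, and the set of mismatches. Consequently
$$|I|\le\mathrm{Ent}(Z\mid\Omega)+\varepsilon M/4+H_2(1/10)\,|I|,$$
and so $\mathrm{Ent}(Z\mid\Omega)\ge|I|/4$.

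Write $h_{-i}$ for all the $h_j$ with $j\ne i$, and $\mathrm{Inf}$ for mutual information. By the chain rule and the independence of the $h_i$,
$$\mathrm{Ent}(Z\mid\Omega)=\sum_{i\in I}\mathrm{Inf}(Z;h_i\mid\Omega,h_{<i})\le\sum_{i\in I}\mathrm{Inf}(Z;h_i\mid\Omega,h_{-i})=\sum_{i\in I}\mathrm{Ent}(Z\mid\Omega,h_{-i}).\tag{4}$$

Given $\Omega$ and $h_{-i}$, both $x^{i,0}$ and $x^{i,1}$ are fixed, and their scores differ by $h_i-\theta_i$ for a fixed $\theta_i$. If their $u$-parts lie in the same class, the conditional entropy of $Z$ is zero. Otherwise it is $H_2(\Pr[h_i>\theta_i])$. This is at most 1, and it is at most $1/8$ when $|\theta_i|$ exceeds a suitable constant $b'$.

By (4), for uniform $i$, the classes differ and $|\theta_i|\le b'$ with probability at least $1/8$. The density of $h_i$ is bounded below on $[-b'-1,b'+1]$. Hence $|h_i-\theta_i|\le\tau$ with conditional probability $\Omega(\tau)$. Combining this with (a) proves (b). □

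The next lemma shows that a settled explanation does not help to find a far one. The use of a random key to place an inversion challenge beside a known solution follows Naor and Yung [17].

**Lemma 8.** *Fix a circuit of size at most $2^{\beta m/4}$ that takes a block and an explanation and outputs a list of explanations. For large $m$, the following event has probability less than $2^{-\beta m/4}$: for some sound, settled input $x$, the list contains a sound explanation far from $x$.*

**Proof.** Suppose the probability is $p\ge2^{-\beta m/4}$. Then there is a fixed far pair $u,u'\in\mathcal N$ such that, with probability at least $p2^{-4\varepsilon M}$, the input $(u,w^*(\kappa(u)))$ produces a sound explanation $(u',w')$. Fix the noise and the value $y=\kappa(u)$ so as to preserve this probability. The input explanation is now a constant, which can be stored in the circuit.

Given $y$, the string $y'=\kappa(u')$ is uniform on the sphere of radius $|u\oplus u'|$ about $y$. Since $H_2(x)\ge4x(1-x)$, this sphere has at least $2^{(1-4\varepsilon)M}/(M+1)$ points.

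Write $\kappa=\kappa_{y'}\circ\kappa_0$, where $\kappa_{y'}$ is an isometry taking $(u,u')$ to $(y,y')$, computed from $y'$ in polynomial time. Then $\kappa_0$ is uniform among the isometries fixing $u$ and $u'$, and it is independent of $y'$. Fix $\kappa_0$ as well, again preserving the probability. The block can now be assembled from $y'$ and stored digits.

We obtain a circuit $G$ of size $2^{\beta m/4}m^{O(1)}$. For at least $p2^{(1-8\varepsilon)M}/(M+1)$ strings $y'$, the list $G(y')$ contains a $w'$ with
$$|y'\oplus Lf(w')|\le2\delta M.$$
One image $z=f(w')$ can serve at most $2^{H_2(2\delta)M}\le2^{\beta m/4}$ of these strings.

To invert a given $z$, run $G$ on every $y'$ within $2\delta M$ of $Lz$, and check whether any output $w'$ has $f(w')=z$. This circuit has size $2^{\beta m/2}m^{O(1)}$. Since $|\mathrm{Im}\,f|<2^{M+1}$ and $8\varepsilon\le\beta/4$, it succeeds on at least a $2^{-3\beta m/4}/(2M+2)$ fraction of the image. This contradicts the hypothesis. □

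**Proof of Theorem 3(a).** Take $m=d$ and $N=m^4$ independent blocks from Construction 6. Add isolated observed nodes to reach $n$ nodes. When the MAP of a block is sound, let its rivals be the sound explanations far from it; otherwise it has none.

By Lemma 7(b), Lemma 4 applies with $\nu=1$. With probability $\Omega(q)$, a correct list therefore contains a rival on some block.

For small $c$, the algorithm can be simulated by circuits of size $2^{\beta m/4}$. Fix its coins, the padding, and all blocks but one, together with their MAPs. By Lemma 8, its output contains a rival on the remaining block with probability less than $2^{-\beta m/4}$. Its failure probability is thus at least $\Omega(q)-N2^{-\beta m/4}$, which is $\Omega(q)$ because $q\ge1/m$. Some fixed choice of the keys attains this bound. □

### 4.4. Transformation from gap 3SAT

**Construction 9.**
*Input:* A satisfiable formula $\phi$ as in Gap-ETH, with $m$ variables and $M=\Theta(m)$ clauses, a constant $J$, and a number $\lambda$.
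*Output:* A base with $O(m)$ nodes and bounded degree.

(i) Create roots $w_1,\dots,w_m$ with log-odds 0, and *switch* roots $s_1,\dots,s_M$ with log-odds $\lambda$.

(ii) Fix a bounded-degree expander on the switches, in which every set of $k\le M/2$ vertices has at least $k$ outgoing edges. For each edge, create an equality test of weight $J$.

(iii) For each clause $j$, create a test of weight $J$. If $s_j=1$, it checks that $w$ satisfies the clause. If $s_j=0$, it checks that all variables of the clause are false.

(The all-false explanation passes every test. So does a satisfying assignment with all switches true.)

**Proof of Theorem 3(b).** Take $m=d$, and take $\tau$ from Lemma 4 with $\nu=m^{-1/2}$. We first choose $\lambda$.

Let $\Gamma(\lambda)$ be the best score with at least $3M/4$ true switches, minus the best score with at most $M/4$ true switches. For fixed noise, $\Gamma$ is continuous and piecewise linear, with slopes in $[M/2,M]$. Also $|\Gamma(0)|\le2W$. Hence $\mathbb E\Gamma(\lambda_0)=0$ for some $\lambda_0$ bounded by a constant independent of $J$, $\tau$ and $\phi$.

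The quantity $\Gamma(\lambda_0)$ is 2-Lipschitz in each of $O(m)$ noise variables, so its variance is $O(m)$ by the Efron–Stein inequality [6]. With probability at least $1/2$, the zero $\lambda^*$ of $\Gamma$ is therefore within $O(m^{-1/2})$ of $\lambda_0$.

The interval $[\lambda^*-\tau/M,\lambda^*)$ contains a multiple of $\tau/M$, and $-\tau\le\Gamma<0$ throughout it. Only $O(\sqrt m/\tau)$ multiples lie that near $\lambda_0$. One of them, which we call $\lambda(\phi)$, satisfies
$$\Pr[-\tau\le\Gamma(\lambda(\phi))<0]=\Omega(\tau/\sqrt m).\tag{5}$$

Next we choose $J$. Comparison with the all-false explanation and (2) show that, except with probability $e^{-m}$, every explanation of gap at most 1 fails $O(m/J)$ tests. By expansion, all but $O(m/J)$ of its switches agree. If most are true, its $w$-part violates $O(m/J)$ clauses. If most are false, it has only $O(m/J)$ true roots; call assignments satisfying this bound *sparse*.

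Choose $J$ so large that fewer than $M/4$ switches dissent, at most $\beta m$ clauses are violated in the first case, and there are at most $2^{\beta m/4}$ sparse assignments.

When the MAP is sparse, let its rivals be the explanations whose $w$-parts violate at most $\beta m$ clauses; otherwise it has none. By (5), a rival of gap at most $\tau$ exists with probability $\Omega(\nu\tau)$. Lemma 4 gives probability at least $p_0=\Omega(q)\ge m^{-O(1)}$ that a correct list for $N$ such blocks contains a rival.

Suppose the algorithm fails with probability less than $p_0/2$ on every $n$-node base. Let $\Phi$ be any nonempty set of admissible formulas. Draw $N$ formulas independently and uniformly from $\Phi$, form their blocks, and pad to $n$ nodes. Draw the noise independently of the formulas, in advance, for every table that might occur. The output contains a rival with probability at least $p_0/2$.

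We can therefore fix a position $j$, the other formulas, all noise and all coins, so that a rival on block $j$ is output for at least a $p_0/(2N)$ fraction of $\Phi$. The MAPs of the other blocks are now constants.

Given $\phi$, a circuit can try all $m^{O(1)}$ possible values of $\lambda(\phi)$ and all sparse candidates for the MAP of block $j$. It runs the algorithm on each, and checks the resulting assignments against $\phi$. For small $c$, its size is $2^{\beta m/2}m^{O(1)}$, and it succeeds on an $m^{-O(1)}$ fraction of $\Phi$.

There are $2^{O(m\log m)}$ admissible formulas. Repeating the argument on those not yet solved covers them all with $m^{O(1)}$ circuits. Their combination contradicts Gap-ETH. □

## 5. Complexity of dynamic abduction

We are now given the MAP for one evidence set, and we seek an explanation for a second set that has one observation more or one fewer. An answer has *ratio bound* $\rho$ if its probability is at least $1/\rho$ times that of the new MAP.

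**Theorem 10.** *Assume the one-way function hypothesis, and fix $\sigma>0$. There are constants $\Delta,\Lambda,c>0$ and $\rho>1$ such that the following holds for all large $n$, both for adding and for removing an observation. For every algorithm taking at most $2^{cn}$ steps, there are an $n$-node $(\Delta,\Lambda)$-base and a single change of evidence, both fixed before $\sigma$-smoothing, on which the algorithm misses the ratio bound $\rho$ with probability at least $c$.*

**Proof.** Use one block of Construction 6 with $m=\Theta(n)$, padded to $n$ nodes. Let $\mathcal E$ be its evidence; all gaps refer to $\mathcal E$. Choose $i\in I$ and $e\in\{0,1\}$ uniformly, and let $\mathcal E'=\mathcal E\cup\{u_i\leftarrow e\}$. The change is from $\mathcal E$ to $\mathcal E'$, or the reverse.

Let $\tau$ be a small constant and put $\rho=\exp(\tau^2)$. Consider four conditions:

1. The events of Lemma 7(a) and (b) hold.
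2. $g_{u_i}>\tau^2$.
3. For fewer than $M/3$ indices $j\ne i$, the pair $(u_i,u_j)$ takes three or more values among the explanations of gap at most $2\tau$.
4. The value $e$ differs from that of $u_i$ in the MAP for $\mathcal E$.

By Lemma 1 and Markov's inequality, conditions 2 and 3 fail with probabilities at most $C_0\tau^2$ and $12C_0\tau^2$. Condition 4 has probability $1/2$, independently of the others. For small $\tau$ and large $m$, all four hold with probability at least $c_2\tau/4$.

Suppose they hold. The given MAP $x$ and the new MAP $x'$ are then $x^{i,0}$ and $x^{i,1}$, in some order. Let $x''$ be any answer with ratio bound $\rho$. Its gap is at most $\tau+\tau^2\le2\tau$, so it is sound.

Moreover, $x''$ agrees with $x'$ at $u_i$. For expanding evidence, the new observation forces this. For diminishing evidence, it holds because the gap of $x''$ is at most $\tau^2<g_{u_i}$.

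If $x''$ were close to $x$, it would be far from $x'$, and the two would differ in at least $M/3$ coordinates $u_j$. For each such $j$, the explanations $x,x',x''$ would give $(u_i,u_j)$ three different values, contrary to condition 3. So every acceptable answer is sound and far from the sound, settled explanation $x$.

Fix the coins of the algorithm, and apply Lemma 8 to the circuit that runs it for every pair $(i,e)$ and lists the answers. For small $c$, a sound answer far from $x$ is produced with probability less than $2^{-\beta m/4}$. The algorithm thus fails with probability at least $c_2\tau/5$. Some fixed key and pair $(i,e)$ attain this bound. □

## 6. Additional results and concluding remarks

### 6.1. The given MAP is needed

The MAP problem itself stays hard after smoothing. Take one root for each variable of a satisfiable bounded-occurrence formula, and one test of weight $J$ for each clause. By (2), with high probability an explanation within a factor $e^m$ of the optimum violates $O(m/J)$ clauses. For a large constant $J$, finding such an assignment is NP-hard [4,18]. So, for suitable $\Delta$, $\Lambda$ and $c>0$, approximation within $2^{cn}$ is NP-hard under randomized reductions. Yet once the MAP is supplied, Theorem 2 finds the exact second best in polynomial time with probability $1-O(1/\log n)$.

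### 6.2. The ratio bound in dynamic abduction

The worst-case theorems of [1] hold for every constant ratio. Theorem 10 cannot be extended in this way with a failure probability independent of the ratio. Changing one node affects at most $\Delta+1$ tables, whose log-odds are bounded apart from Gaussian tails. Hence the old MAP, corrected at the changed node if necessary, has ratio bound $\rho$ with a probability that tends to 1 as $\rho$ grows, uniformly in $n$.

### 6.3. Concluding remarks

Our lower bounds are conditional. They use degree and log-odds bounds that depend on $\sigma$ and on the hypothesis, and they apply to smoothings of chosen networks rather than to uniformly random tables. We do not know whether they hold for in-degree and out-degree two. We also do not know whether the tight bound $K^{\Omega(\log K)}$ follows from Gap-ETH alone. By Lemma 4, it would be enough to build, from a worst-case formula, a block whose hard near-ties are as frequent as those of Lemma 7.
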